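# Diminishing Returns in Location Routing on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the optimal cost of an uncapacitated location/routing problem on a tree is convex in the number $p$ of facilities. When some vertices have no demand it is not, and we determine the order of the failure. Without set-up costs, $\lceil\log_2p\rceil+2$ additional facilities always suffice to reach the Lagrangian bound for $p$ facilities, and $\Omega(\log p)$ are needed on some trees. The underlying estimate also covers set-up costs and leads to fast algorithms. For integer costs on a tree with $n$ vertices, the optimal values for all $p$ can be computed in time $\tilde O(n+C+nf_{\max})$, where $C$ is the total edge cost and $f_{\max}$ the largest set-up cost. This is near-linear for bounded costs, where the usual recursions are quadratic. For arbitrary integer edge costs and no set-up costs, near-linear time suffices to match the optimum with one additional facility, while computing all optimal values exactly is at least as hard as $(\min,+)$-convolution.

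## 1 Introduction

The number of depots in a distribution system is usually chosen by comparing the optimal costs for several candidate values. The comparison is easiest under diminishing returns, when each further depot saves no more than the previous one. This property also has algorithmic weight, because it says that the constraint on the number of facilities can be replaced by a price with no duality gap.

Aráoz, Fernández and Rueda [3] studied location/routing problems (LRPs) on trees, continuing a line of work on tree networks that includes [13, 14]. When all vertices have demand and there are no set-up costs, their greedy algorithm deletes the most expensive edges one at a time, so returns are diminishing. For the general case they state an integrality property that would imply the same conclusion. A star with three leaves shows that the conclusion, and hence that property, can fail. We therefore ask *how far the optimal cost can be from convex, and whether the remaining convexity can be used to solve the problem faster.*

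In the first part of the paper we bound the duality gap for arbitrary nonnegative costs. Without set-up costs, the bound shows that $\lceil\log_2p\rceil+2$ additional facilities close the gap. On some trees $\frac16\log_2p-O(\log\log p)$ additional facilities are necessary.

In the second part we turn to algorithms for integer costs. The recursion proposed in [3], for problems without set-up costs, takes $O(np^2)$ time. The counting argument of Tamir [13] reduces recursions of this kind to $O(np)$, which is still quadratic when all $p$ are wanted. General tools for $(\min,+)$-convolution, such as the $\tilde O(n^{1.5})$ algorithm for bounded monotone sequences [8] or the recent subquadratic algorithm of [1], are also polynomially slower than linear. We compute all optimal values in time $\tilde O(n+C+nf_{\max})$, with demand at vertices and edges. Without set-up costs, one additional facility reduces the polynomial dependence on $C$ to a polylogarithmic one. To our knowledge, neither a near-linear exact algorithm for unit edge costs nor a bound on the number of additional facilities was known.

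Several ideas come from earlier work. Combining two Lagrangian optima, possibly with extra facilities, is familiar from the $k$-median problem [9, 10]. Near-convexity was used to accelerate knapsack recursions in [5, 7], and the convolution algorithm of Bringmann and Cassis [7] is our main subroutine. Convolutions along a balanced decomposition of a tree were used for tree sparsity in [4], which also inspired our reduction. The new ingredients are the gap bound and its local form, Lemma 5, which tells each part of the tree how much non-convexity it has to handle.

Section 2 defines the problem and gives some first properties. Section 3 contains the bounds on the gap and on the number of additional facilities. Section 4 presents the algorithms and the reduction from convolution, and Section 5 concludes.

## 2 Preliminaries

We write $c(F)=\sum_{e\in F}c_e$ and $x^+=\max\{x,0\}$. The set of ends of the edges in $F$ is $V(F)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, in the largest cost and, where it appears, in $1/\varepsilon$.

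### 2.1 The Location-Routing Problem on a tree

We use the model of [3]. Let $T=(V,E)$ be a tree with $n$ vertices, demand vertices $D\subseteq V$ and demand edges $R\subseteq E$. Facilities may be opened in $L=D\cup V(R)$, and we assume $\ell=|L|\ge2$. Opening $i\in L$ costs $f_i\ge0$, and $f_{\max}=\max_if_i$. A route traverses each of its edges twice, at total cost $c_e\ge0$.

A *solution* is a pair $(O,F)$, with $O\subseteq L$ and $R\subseteq F\subseteq E$, such that every component of $(V,F)$ that meets $L$ also meets $O$. Its cost is $f(O)+c(F)$. It is *pruned* if every vertex of degree one in $F$ belongs to $L$. Every solution can be pruned without increasing its cost.

**Definition 1** For $1\le p\le\ell$, let $z(p)$ be the minimum cost of a solution with $|O|=p$. Let $\check z$ be the largest convex function on $[1,\ell]$ with $\check z\le z$ at the integers. The *gap* at $p$ is $\gamma(p)=z(p)-\check z(p)$.

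The value $\check z(p)$ is the Lagrangian bound obtained by relaxing $|O|=p$. The function $\check z$ is piecewise linear, and its breakpoints and endpoints are integers with zero gap. For $p\ge2$ put
$$\delta_p=z(p-1)-z(p),\qquad \lambda_p=\check z(p-1)-\check z(p),$$
and let $\lambda_1=\lambda_2$. By convexity,
$$z(q)\ \ge\ \check z(p)-\lambda_p(q-p)\qquad\text{for all }p,q. \tag{1}$$

### 2.2 Properties and particular cases

If $f=0$, then $z(p)$ is the least cost of a set $F\supseteq R$ with at most $p$ components meeting $L$. In particular $z$ is nonincreasing.

**Example 1** Take a star with three demand leaves, a non-demand centre, unit edge costs and $f=0$. Then $z(1)=3$, $z(2)=2$ and $z(3)=0$. Thus $\delta_3=2\delta_2$ and $\check z(2)=3/2$.

**Remark 1** If $p$ enters a linear relaxation only through its right-hand side, the optimal value is convex in $p$ and so is at most $\check z(p)$. This applies to formulation LR of [3]. In Example 1, averaging its solutions for $p=1$ and $p=3$ gives a point of value $3/2$ for $p=2$, whereas every integer point uses at least two arcs. Hence Theorem 2 of [3] does not hold in the presence of non-demand vertices. We do not use it.

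The ratio between the savings in Example 1 is the largest possible.

**Proposition 1** *If $f=0$, then $\delta_q\le2\delta_p$ for $2\le p\le q\le\ell$. Moreover, $\lambda_p\le2\delta_p$.*

**Proof:** We may assume $\delta_q>0$. Let $F$ and $F'$ be the edge sets of pruned optimal solutions for $p-1$ and $q$ facilities. Then $F'$ has exactly $q$ components meeting $L$, and any path joining two of them costs at least $\delta_q$. Since $F$ has fewer such components, there is an edge $e\in F\setminus F'$.

Let $V'=L\cup V(F')$. Grow a subtree $Y$ of $F$ from $e$ as follows: while $Y$ has a leaf outside $V'$, add all edges of $F$ at that leaf. Since $F$ is pruned, the process ends with all leaves in $V'$. The inner vertices of $Y$ lie outside $V'$ and have the same degree in $Y$ as in $F$. No edge of $Y$ belongs to $F'$, so its leaves lie in distinct components of $F'$, each of which meets $L$.

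Let $P$ be a path in $Y$ whose inner vertices have degree two in $Y$. Deleting $P$ from $F$ creates at most one more component meeting $L$, so $c(P)\le\delta_p$. Either $Y$ is itself such a path, or two of its leaves are joined to a common vertex by two such paths. Hence $\delta_q\le2\delta_p$.

For the last claim, let $p^+\ge p$ be the smallest index with $\gamma(p^+)=0$. As $\check z$ is affine on $[p-1,p^+]$,
$$(p^+-p+1)\lambda_p\le z(p-1)-z(p^+)=\sum_{q=p}^{p^+}\delta_q\le2(p^+-p+1)\delta_p.\qquad\blacksquare$$

As in [3], orientations let us check feasibility one vertex at a time. A *configuration* consists of a set $O\subseteq L$ and an orientation of a set $F$ with $R\subseteq F\subseteq E$. A vertex is *supplied* if it belongs to $O$ or an arc enters it. It is *active* if it belongs to $L$ or an arc leaves it. It is *violated* if it is active and not supplied. A component of $(V,F)$ that meets $L$ but not $O$ is an *orphan*.

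**Lemma 1** *Every pruned solution has an orientation with no violated vertex. In any configuration, every orphan contains a violated vertex.*

**Proof:** For the first claim, orient each component with edges away from one of its facilities. For the second, an orphan is an oriented tree, so it has a vertex that no arc enters. This vertex is not supplied. It is active, because either an arc leaves it or it is the only vertex of the orphan and lies in $L$. $\blacksquare$

## 3 The optimal cost as a function of the number of facilities

In this section the costs are arbitrary nonnegative reals.

### 3.1 A logarithmic bound on the gap

We transform one Lagrangian optimum into another, one decision at a time. The order is chosen so that few vertices ever see decisions from both. It is the heaviest-first traversal familiar from register allocation [12].

**Lemma 2** *Let $p^-<q<p^+$ and $\gamma(p^-)=\gamma(p^+)=0$, and suppose that $\check z$ has constant slope $-\lambda$ on $[p^-,p^+]$. Then*
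$$\gamma(q)\le\big(\lfloor\log_2(q+p^-)\rfloor+1\big)\,(\lambda+f_{\max})^+ .$$

**Proof:** Let $S^-$ and $S^+$ be pruned optimal solutions for $p^-$ and $p^+$, oriented as in Lemma 1, with facility sets $O^-$ and $O^+$. Both minimize the penalized cost $\pi(O,F)=f(O)+c(F)+\lambda|O|$ over all solutions. The minimum is $\pi^*=\check z(q)+\lambda q$.

Call the vertices of $O^-\cup O^+$ *marked*. Root $T$, and denote by $T_v$ the subtree rooted at $v$. Order the children of each vertex by nonincreasing number of marked vertices in their subtrees. Traverse $T$ in postorder, and list for each vertex $v$ two *decisions*: first whether $v$ is open, and then, unless $v$ is the root, the use and direction of its parent edge. Let $H_t$ be the configuration that takes the first $t$ decisions from $S^+$ and the others from $S^-$. Let $H'_t$ make the opposite choices.

*Choice of $t$.* Let $\kappa_t$ be the number of facilities plus the number of orphans in $H_t$. Opening a facility raises this number by zero or one. Adding an edge lowers it by zero or one, and reversing an arc leaves it unchanged. So $\kappa_t$ moves from $p^-$ to $p^+$ in steps of absolute value at most one. Fix the first $t$ with $\kappa_t=q$, and let decision $t$ belong to vertex $v$.

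The subtree $T_v$ contains a marked vertex. Otherwise $v$ would be closed in both solutions, and each of them, being pruned, would use the parent edge of $v$ exactly when $T_v$ meets $L$. This would give $\kappa_t=\kappa_{t-1}$.

*Few vertices are mixed.* The decisions *incident* with a vertex are its facility decision and the decisions on its edges. Let $B$ be the set of vertices incident both with one of the first $t$ decisions and with a later one. Let $j$ be the number of proper ancestors of $v$ that have a child preceding the child on the path to $v$. Besides these ancestors, $B$ can contain only one vertex. This is $v$ if decision $t$ is a facility decision, and the parent of $v$ otherwise. Hence $|B|\le j+1$.

Now count the marked vertices whose facility decision is among the first $t$. There is at least one in $T_v$. On the way up to the root, the count at least doubles at each of the $j$ ancestors, by the ordering of the children. Every counted vertex lies in $O^-$ or is open in $H_t$. Therefore $2^j\le p^-+q$.

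*Repair.* A vertex outside $B$ receives all its incident decisions from a single solution, so it is violated in neither $H_t$ nor $H'_t$. Suppose $u\in B$ is active in one of these configurations. Then $u$ is active in $S^-$ or $S^+$, where some decision supplies it. That decision goes to $H_t$ or to $H'_t$, so $u$ is violated in at most one of them. By Lemma 1, the two configurations have at most $|B|$ orphans in total.

Open one facility in each orphan. This gives solutions $S$ and $S'$, and $S$ has exactly $\kappa_t=q$ facilities. Since $\pi(H_t)+\pi(H'_t)=2\pi^*$,
$$\pi(S)+\pi(S')\le2\pi^*+|B|(\lambda+f_{\max})^+.$$
The result follows from $\pi(S')\ge\pi^*$ and $\pi(S)\ge z(q)+\lambda q$. $\blacksquare$

**Theorem 1** *For every instance and every $p$,*
$$\gamma(p)\le(\lceil\log_2p\rceil+1)\,(\lambda_p+f_{\max})^+ .$$

**Proof:** If $\gamma(p)>0$, let $p^-<p<p^+$ be the nearest indices with zero gap. Apply Lemma 2 with $q=p$ and $\lambda=\lambda_p$, and use $\lfloor\log_2(2p-1)\rfloor=\lceil\log_2p\rceil$. $\blacksquare$

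### 3.2 Closing the gap with additional facilities

**Theorem 2** *Let $f=0$ and $k=\lceil\log_2p\rceil+2$. Some solution with at most $p+k$ facilities costs at most $\check z(p)$.*

**Proof:** Assume $\gamma(p)>0$, and take $p^-$, $p^+$ and $\lambda$ as in the previous proof. Now $\lambda\ge0$. If $p^+\le p+k$, the optimal solution for $p^+$ will do. Otherwise let $q=p+k$. Since $q+p^-\le2^{k-1}+k-1<2^k$, Lemma 2 gives $z(q)\le\check z(q)+k\lambda=\check z(p)$. $\blacksquare$

The logarithm cannot be avoided. The example relies on the fact that few cuts in a complete binary tree can separate only special numbers of leaves, as in the isoperimetric bounds of [6].

**Theorem 3** *For $s\ge1$ let $p=(4^s+2)/3$. There is an instance with $4^s$ vertices, maximum degree three, edge costs in $\{1,2\}$, $f=0$ and $R=\emptyset$ with the following property. If a solution with at most $p+k$ facilities costs at most $\check z(p)$, then*
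$$3k+1+\log_2(2k+1)\ge s.$$
*In particular, $k\ge\frac16\log_2p-O(\log\log p)$.*

**Proof:** Take a complete binary tree with $2^h$ leaves, where $h=2s-1$. Join its top vertex to a new root $\rho$ by an edge $e_0$. The demand vertices are $\rho$ and the leaves, so $\ell=2^h+1\ge p$. An edge costs $3$ minus the number of its non-demand ends.

Consider a pruned solution with edge set $F$. Let $U=V(F)\setminus D$, and let $d$ be the number of vertices of $U$ with degree two in $F$. The others have degree three. The number of components meeting $D$ is $\kappa=\ell+|U|-|F|$. Hence
$$c(F)=3|F|-\sum_{u\in U}\deg_F(u)=3(\ell-\kappa)+d .$$
It follows that $z(q)\ge3(\ell-q)$, with equality for $q=1$ and $q=\ell$. So $\check z(q)=3(\ell-q)$.

Suppose the solution has at most $p+k$ facilities and costs at most $\check z(p)$. With $i=\kappa-p$, we get $0\le d\le3i\le3k$.

Let $x$ be the incidence vector of $F$, and let $N$ be the number of leaves other than $\rho$ that are isolated in $(V,F)$. Denote by $e^\uparrow$ the edge just above $e$, and by $w_e$ the number of leaves below $e$. Telescoping along each path from $\rho$ to a leaf gives
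$$N=(1-x_{e_0})2^h+\sum_{e\ne e_0}(x_{e^\uparrow}-x_e)\,w_e .$$
Group the terms for the two child edges of each non-demand vertex. They vanish if the vertex has degree zero or three in $F$. They add up to plus or minus a power of two if it has degree two. So $N$ is a sum of at most $d+1$ signed powers of two.

The components meeting $D$ are the $N$ isolated leaves, the component of $\rho$, and $t$ others. The top vertex of each of these $t$ components is a vertex of $U$ with degree two, so $t\le d$. Thus $p-1=N+t-i$, where $|t-i|\le2k$. Writing $|t-i|$ in binary expresses $p-1$ as a sum of at most $3k+1+\log_2(2k+1)$ signed powers of two.

A shortest such sum uses each power at most once. By Reitwiesner's theorem [11], a signed binary expansion with no two adjacent nonzero digits has the fewest nonzero digits possible. So $p-1=1+4+\dots+4^{s-1}$ requires $s$ terms. Finally, $s\ge\frac12\log_2p$. $\blacksquare$

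By Remark 1, this lower bound also holds against every linear relaxation, of any size, in which $p$ enters only through the right-hand side.

## 4 Solution algorithms

From now on all costs are nonnegative integers, and $K=\lceil\log_2n\rceil+1$. We first set up a recursion, and then evaluate it approximately and exactly.

### 4.1 A balanced recursion

A *cluster* is a connected set $Q\subseteq E$ with at most two *boundary* vertices, meaning vertices incident with edges both inside and outside $Q$. By [2], one can build in $\tilde O(n)$ time a binary hierarchy of clusters of height $O(\log n)$. Its root is $E$, its leaves are the single edges, and every other cluster is the disjoint union of its two children.

Assign each vertex of $L$ to one incident edge. A *partial configuration* on $Q$ makes the decisions for the edges of $Q$ and for the facilities assigned to them. It must use all edges of $R\cap Q$ and violate no non-boundary vertex of $Q$. Its *state* records, for each boundary vertex, whether it is active and whether it is supplied. There are at most 16 states.

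For $0\le q\le2|Q|$, let $Z_{Q,\sigma}(q)$ be the least cost of a partial configuration with state $\sigma$ and $q$ facilities, or $\infty$ if there is none. By Lemma 1, the only table at the root is $z$.

Let $Q$ have children $Q_1$ and $Q_2$. Whether partial configurations on the children combine into one on $Q$ depends only on their states, and so does the resulting state. Writing $(a\star b)(q)=\min_{i+j=q}\{a(i)+b(j)\}$, we obtain
$$Z_{Q,\sigma}=\min_{(\sigma_1,\sigma_2)\to\sigma}Z_{Q_1,\sigma_1}\star Z_{Q_2,\sigma_2}, \tag{2}$$
where the minimum is over the pairs of states that combine into $\sigma$.

Our algorithms compute the leaf tables directly and replace each convolution in (2) by an upper bound. This produces tables $\tilde Z\ge Z$, and we call the root table $\tilde z$. If $\tilde z(p)$ is finite, a solution with $p$ facilities and at most that cost can be recovered in $O(n\log n)$ time. It suffices to descend the hierarchy, scanning at each cluster for two entries of the children whose sum is at most the current entry.

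For an array $h$, let $\check h$ be the convex envelope of its finite entries. The next lemma is derived from [7] in the Appendix. It does not require $a$ or $b$ to be nearly convex.

**Lemma 3** *Let $a$ and $b$ be arrays of length $O(N)$ with entries in $\mathbb Z_{\ge0}\cup\{\infty\}$, and let $h=a\star b$.*

*(i) Given an integer $\Delta\ge1$, one can compute in $\tilde O(N\Delta)$ time the array that equals $h(q)$ where $h(q)\le\check h(q)+\Delta$ and is $\infty$ elsewhere.*

*(ii) Given $0<\eta\le1$, one can compute in $\tilde O(N/\eta)$ time an array $g\ge h$ with $g\le h+\eta(h-\check h)$ wherever $h$ is finite.*

For the analysis only, fix $p$ and put $\lambda=\lambda_p$. Fix also a pruned optimal solution $S^*$ for $p$, oriented as in Lemma 1. Let its restriction to $Q$ have state $\sigma_Q$, $q_Q$ facilities and cost $v_Q$. Define
$$\mu_Q=\min_q\{Z_{Q,\sigma_Q}(q)+\lambda q\},\qquad r_Q=v_Q+\lambda q_Q-\mu_Q\ge0 .$$
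We abbreviate the subscripts $Q_1,Q_2$ to $1,2$.

**Lemma 4** *We have $r_E=\gamma(p)$. For every non-leaf cluster $Q$,*
$$r_Q=r_1+r_2+(\mu_1+\mu_2-\mu_Q),\qquad \mu_1+\mu_2\ge\mu_Q .$$
*Hence $r_1+r_2\le\gamma(p)$. If $h$ is the convolution of $\tilde Z_{Q_1,\sigma_{Q_1}}$ and $\tilde Z_{Q_2,\sigma_{Q_2}}$, or of initial segments of them, then*
$$\check h(q)\ge\mu_1+\mu_2-\lambda q. \tag{3}$$

**Proof:** The affine function in (1) touches $z$, so $\mu_E=\check z(p)+\lambda p$ and $r_E=\gamma(p)$. The identity holds because costs and numbers of facilities add. The inequality $\mu_1+\mu_2\ge\mu_Q$ follows from (2). Thus $r_1+r_2\le r_Q$, and descending from the root gives $r_Q\le\gamma(p)$. Finally, $\tilde Z\ge Z$ shows that $h$ lies above the affine function in (3), and then so does $\check h$. $\blacksquare$

### 4.2 Location/Routing with one additional facility

**Algorithm 1**

0. Build the hierarchy and the leaf tables. Let $H\ge1$ bound its height, and set $\eta\leftarrow\varepsilon/(2H)$.
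1. Evaluate (2) from the leaves upwards, using Lemma 3(ii) for every convolution.

**Proposition 2** *For $0<\varepsilon\le1$, Algorithm 1 runs in time $\tilde O(n/\varepsilon)$ and gives $z(p)\le\tilde z(p)\le z(p)+\varepsilon\gamma(p)$ for all $p$.*

**Proof:** Each edge lies in $O(\log n)$ clusters, which gives the running time. We show by induction that a cluster $Q$ of height $j$ satisfies
$$\tilde Z_{Q,\sigma_Q}(q_Q)+\lambda q_Q-\mu_Q\le(1+\eta)^jr_Q .$$
This is clear at the leaves. For another cluster, take $h$ as in Lemma 4 and put $x=h(q_Q)+\lambda q_Q-\mu_1-\mu_2$. By induction, $x\le(1+\eta)^{j-1}(r_1+r_2)$. By (3), $h(q_Q)-\check h(q_Q)\le x$, so Lemma 3(ii) makes an error of at most $\eta x$. The left-hand side is therefore at most
$$(1+\eta)^j(r_1+r_2)+(\mu_1+\mu_2-\mu_Q)\le(1+\eta)^jr_Q .$$
At the root we obtain $\tilde z(p)-\check z(p)\le(1+\eta)^H\gamma(p)\le(1+\varepsilon)\gamma(p)$. $\blacksquare$

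**Theorem 4** *Suppose $f=0$ and the edge costs are nonnegative integers. For any $p<\ell$, a solution with $p+1$ facilities and cost at most $z(p)$ can be found in time $\tilde O(n)$.*

**Proof:** Run Algorithm 1 with $\varepsilon=1/(2K)$. Theorem 1 and Proposition 1 give $\gamma(p+1)\le K\lambda_{p+1}\le2K\delta_{p+1}$. Hence $\tilde z(p+1)\le z(p+1)+\delta_{p+1}=z(p)$. $\blacksquare$

### 4.3 Exact Location/Routing with Set-up Costs

Even with unit costs the gap can be of order $n$, as one sees by subdividing the edges in Example 1. So a single threshold $\Delta$ in Lemma 3(i) would be too expensive. However, a large gap forces the optimal solution to place few facilities in every cluster of small cost.

**Lemma 5** *If $q_Q>N\ge2K$, then $\gamma(p)\le2K\big(c(Q)/N+f_{\max}\big)$.*

**Proof:** Add all edges of $Q$ to $S^*$, and close all but one of the $q_Q$ open facilities assigned to $Q$. Since $Q$ is connected, the result is a solution. It has $p-q_Q+1$ facilities and costs at most $z(p)+c(Q)$. By (1), $\lambda(q_Q-1)\le\gamma(p)+c(Q)$. Theorem 1 now gives
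$$\gamma(p)\le K\Big(\frac{\gamma(p)+c(Q)}{N}+f_{\max}\Big)\le\frac{\gamma(p)}2+K\Big(\frac{c(Q)}N+f_{\max}\Big).\qquad\blacksquare$$

The threshold in Lemma 5 depends on neither $p$ nor $\lambda$. One pass through the hierarchy therefore serves all values of $p$.

**Algorithm 2**

0. Build the hierarchy and the leaf tables. Evaluate (2) from the leaves upwards, treating each convolution at a cluster $Q$ by Steps 1 and 2.
1. Compute the entries with $q\le4K$ from the definition of $\star$.
2. For each power of two $N$ with $2K\le N<2|Q|$, truncate both arrays to the indices at most $2N$. Compute the entries with $\max\{N,4K\}<q\le2N$ by Lemma 3(i), with
$$\Delta\leftarrow\big\lceil2K\big(c(Q)/N+f_{\max}\big)\big\rceil+1 .$$

**Theorem 5** *For nonnegative integer costs and arbitrary demand sets $D$ and $R$, Algorithm 2 computes $z(1),\dots,z(\ell)$ in total time*
$$\tilde O\big(n+c(E)+nf_{\max}\big).$$
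*An optimal solution for any given $p$ can then be recovered in time $O(n\log n)$.*

**Proof:** Step 1 takes $O(K^2)$ time. A call in Step 2 takes time $\tilde O(N\Delta)=\tilde O\big(c(Q)+|Q|(f_{\max}+1)\big)$. There are $O(\log n)$ calls per cluster, and each edge lies in $O(\log n)$ clusters. This gives the running time.

Fix $p$. We show by induction that $\tilde Z_{Q,\sigma_Q}(q_Q)\le v_Q$ for every cluster. This holds at the leaves, and it passes from the children to $Q$ whenever $q_Q\le4K$.

If $q_Q>4K$, let $N$ be the power of two with $N<q_Q\le2N$. Then $2K\le N<2|Q|$. Let $h$ be the convolution of the truncated tables for the states $\sigma_{Q_1}$ and $\sigma_{Q_2}$. The entries with indices $q_1$ and $q_2$ survive the truncation, so $h(q_Q)\le v_1+v_2=v_Q$. By Lemmas 4 and 5,
$$h(q_Q)-\check h(q_Q)\le r_1+r_2\le\gamma(p)\le\Delta .$$
Lemma 3(i) therefore returns $h(q_Q)$, which completes the induction. At the root, $\tilde z(p)\le z(p)$, and the reverse inequality always holds. $\blacksquare$

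**Corollary 1** *If all costs are integers in $[0,W]$, where $W\ge1$, the optimal values for all $p$ can be computed in time $\tilde O(nW)$. In particular, the time is near-linear on trees with unit edge costs and no set-up costs.*

### 4.4 The case of large edge costs

The additional facility in Theorem 4 and the factor $W$ in Corollary 1 have a common cause: the problem contains $(\min,+)$-convolution. The construction joins two or three arms at a common vertex, in the spirit of [4].

**Theorem 6** *Let $r\in\{2,3\}$, and let $a^1,\dots,a^r$ be arrays indexed by $1,\dots,m$ with entries in $\{0,\dots,W\}$. Put $A=3W+1$. In linear time one can build an instance with $2rm+1$ vertices, maximum degree at most three, $f=0$, $R=\emptyset$ and positive integer edge costs at most $2A$, such that for $(r-1)m<M\le rm$,*
$$z(\ell-M)=3AM+\min_{i_1+\dots+i_r=M}\big(a^1_{i_1}+\dots+a^r_{i_r}\big).$$

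**Proof:** Start with a demand vertex $v_0$. For each array $a$, attach a path $v_0v_1\dots v_m$ whose new vertices have no demand, and join each $v_i$ with $i\ge1$ to a new demand leaf $t_i$. With $a_0=0$, set
$$c(v_{i-1}v_i)=2A-a_{i-1},\qquad c(v_it_i)=A+a_i .$$

Give each $v_i$ with $i\ge1$ three shares: $A$ on $v_{i-1}v_i$, then $2A-a_i$ on $v_it_i$, and $a_i$ on $v_iv_{i+1}$. For $i=m$ the last share lies on no edge. The shares of a vertex add up to $3A$, and each edge costs $3A$ minus the shares on it. So for a pruned solution with $U=V(F)\setminus D$,
$$c(F)=3A\,(|F|-|U|)+\Lambda,$$
where $\Lambda$ is the sum of the shares of vertices of $U$ that do not lie on edges of $F$. A solution with $\ell-M$ facilities has $|F|-|U|\ge M$.

Suppose $U$ consists of initial segments of the arms, of lengths $i_1,\dots,i_r$ with sum $M$, and $F$ consists of the edges $v_{i-1}v_i$ and $v_it_i$ with $v_i\in U$. All lengths are positive, because $M>(r-1)m$. This gives a solution with $\ell-M$ facilities and $\Lambda=\sum_ja^j_{i_j}<A$.

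An optimal solution therefore has $|F|-|U|=M$ and $\Lambda<A$. The second condition forces every $v_i\in U$ to use both $v_{i-1}v_i$ and $v_it_i$. So every pruned optimal solution has the form just described. $\blacksquare$

For $r=2$, the values of $z$ give the upper half of $a^1\star a^2$, and reversing the arrays gives the lower half. Any improvement of Corollary 1 thus carries over to convolution with entries at most $W$, for which the fast Fourier transform gives $\tilde O(mW)$. For polynomially bounded entries, convolution is now known to be subquadratic [1], but no near-linear algorithm is known. For $r=3$, a single value of $z$ already solves a minimization problem over three arbitrary arrays.

## 5 Conclusions

On trees, location/routing obeys an approximate law of diminishing returns. Without set-up costs, a later facility saves at most twice as much as an earlier one, and the worst-case number of additional facilities needed to reach the Lagrangian bound is $\Theta(\log p)$. For integer costs, the same gap estimate gives an exact algorithm that is near-linear when the costs are bounded.

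Theorem 2 does not extend to cacti. Consider a cycle of $n\ge3$ demand vertices with no set-up costs, where each traversal of an edge costs one. Then $z(p)=\min\{n,2(n-p)\}$. So $\check z(2)<n$, yet every solution of cost below $n$ has more than $n/2$ facilities.

Two questions remain open. Theorems 2 and 3 leave the best coefficient of $\log_2p$ between $1/6$ and $1$. We also do not know whether the term $nf_{\max}$ can be removed from Theorem 5.

## Appendix: Proof of Lemma 3

We use Theorem 3 of [7]. It states that if each of two integer arrays of length $O(N)$ lies between a convex function and that function plus $\Delta\ge1$, then their $(\min,+)$-convolution can be computed in time $\tilde O(N\Delta)$. The hidden factor is polylogarithmic in $N$ and in the largest absolute value of an entry.

(i) If $a$ or $b$ has no finite entry, there is nothing to compute. Otherwise trim both arrays so that their first and last entries are finite. Compute $\check a$ and $\check b$, and obtain $\check h$ by merging their slopes. This is valid because the convex hull of a Minkowski sum is the Minkowski sum of the convex hulls. In particular, $\check h(i+j)\le\check a(i)+\check b(j)$.

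Put $a'(i)=\min\{a(i),\lceil\check a(i)\rceil+\Delta+1\}$, and define $b'$ in the same way. These arrays lie between $\check a,\check b$ and $\check a+\Delta+2,\check b+\Delta+2$, respectively. So $h'=a'\star b'$ can be computed in time $\tilde O(N\Delta)$.

A pair $(i,j)$ that involves a changed entry has $a'(i)+b'(j)>\check h(i+j)+\Delta$. Hence, if $h'(q)\le\check h(q)+\Delta$, the minimum is attained at unchanged entries and $h'(q)=h(q)$. Otherwise $h(q)\ge h'(q)>\check h(q)+\Delta$, and we output $\infty$.

(ii) We round at geometrically increasing scales, as in [15]. Let $\Delta$ run through $1,2,4,\dots$, up to the first value that is at least the sum of the largest finite entries of $a$ and $b$. For each $\Delta$ put $u=\max\{1,\lfloor\eta\Delta/4\rfloor\}$, so that $\Delta/u\le8/\eta$. Apply (i) to $\lceil a/u\rceil$ and $\lceil b/u\rceil$ with threshold $\lceil\Delta/u\rceil+2$, and multiply the result by $u$. Let $g$ be the entrywise minimum over all $\Delta$. The total time is $\tilde O(N/\eta)$.

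The convolution $h_u$ of the rounded arrays satisfies $h\le uh_u\le h+2(u-1)$. Hence $g\ge h$ and $\check h_u\ge\check h/u$.

Let $h(q)$ be finite, put $x=h(q)-\check h(q)$, and take the smallest scale $\Delta\ge x$. Then $h_u(q)\le\check h_u(q)+\Delta/u+2$, so this entry is returned at that scale, with error at most $2(u-1)$. The error is zero if $u=1$. Otherwise $\Delta>1$, so $x>\Delta/2$ and the error is at most $\eta\Delta/2\le\eta x$. $\blacksquare$
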